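# A Short Proof of the Dual Feasible Basis Theorem for Bounding the Probability of a Union Under Unimodality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prékopa, Subasi and Subasi described the dual feasible bases of two relaxed linear programs that bound the probability of a union of $n$ events. In these programs $m<n$ binomial moments are given, and the number of occurrences is unimodal with known mode. We prove their theorem without determinants, for both programs and for moments of arbitrary orders. The reduced costs are read off from one polynomial, whose signs follow from a short induction on finite differences. We also correct the degeneracy assertion in the boundary case $n=m+1$.

**AMS subject classifications:** 90C05, 60E15.

**Key words:** Binomial moment problem, dual feasible basis, discrete unimodality, rule of signs.

## 1. Introduction

Let $\nu$ count how many of the events $A_1,\dots,A_n$ occur, and write $p_s=P(\nu=s)$. The binomial moments of the events are

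$$S_k=\sum_{s=0}^n\binom sk p_s ,\qquad k=0,\dots,n .$$

Fix $1\le m<n$ and integers $0=k_0<k_1<\dots<k_m\le n$. The task is to bound $P(A_1\cup\dots\cup A_n)=1-p_0$, given $S_{k_1},\dots,S_{k_m}$ and a mode $M$ for which $p_0\le\dots\le p_M\ge\dots\ge p_n$.

Prékopa, Subasi and Subasi [11] use two changes of variables, which can be written together. Take $\mu=M+1$ or $\mu=M$, and define the integer intervals

$$J_i=\{i,\dots,\mu-1\}\quad(0\le i<\mu),\qquad J_i=\{\mu,\dots,i\}\quad(\mu\le i\le n).$$

A distribution with mode $M$ has the form $p_s=\sum_{i:\,s\in J_i}v_i$ with all $v_i\ge0$. This leads to the *relaxed problem*

$$\min(\max)\ \sum_{i=0}^n c_iv_i$$

subject to

$$\sum_{i=0}^n a_{ji}v_i=S_{k_j},\quad j=0,\dots,m,\qquad v_0,\dots,v_n\ge0, \tag{1.1}$$

where

$$a_{ji}=\sum_{s\in J_i}\binom s{k_j},\qquad c_i=|J_i|-\delta_i,\qquad \delta_0=1,\quad \delta_1=\dots=\delta_n=0 .$$

The choices $\mu=M+1$ and $\mu=M$ give the relaxed problems (1.5) and (1.6) of [11], respectively. For $\mu\ge1$ the objective equals $1-p_0$. Its meaning for $\mu=0$ is discussed in Remark 3.

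The main result of [11], Theorem 2.2 there, lists the dual feasible bases of (1.1). Its proof writes each reduced cost as a quotient of determinants and expands these, after column operations, into minors of the Pascal matrix. It then applies the positivity theorem for such minors [4, 9]. The argument is written out for $k_j=j$. The dissertation [12] also relies on combinatorial determinants, and we know of no earlier proof by another method.

The aim of this paper is a self-contained proof that needs neither the determinant manipulations nor the positivity theorem. Each column of (1.1) is a telescoping sum with one end at $\mu$. Hence all reduced costs come from a single polynomial, and the mode merely contributes one more zero of that polynomial.

The ingredients have precedents. Reading a dual vector as a polynomial is classical in moment problems; for the discrete setting see Boros and Prékopa [1] and Prékopa [10]. The telescoping identity appears in [11, (3.1)], where it serves to compute bounds after the theorem has been proved. Theorem 2.1 below is a rule of Descartes type, and we do not claim it as new. Its counterpart for counting zeros is the sparsity lemma of Cohen, Haeupler and Schulman [2]; see also [8, Section 2.2]. We prove it by adapting the familiar derivation of Descartes' rule from Rolle's theorem, discrete versions of which are in [5, 6]. Kersey [7] treats the nonsingularity of Pascal submatrices by a different interpolation argument. The final parity count is the one behind Gale's evenness condition [3].

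Section 2 contains the whole proof. In Section 3 the same polynomial yields closed form bounds for consecutive moments. Section 4 gives a numerical example with nonconsecutive moments.

## 2. The dual feasible bases of the relaxed problem

Every real polynomial has a unique expansion $f(x)=\sum_{r\ge0}f_r\binom xr$. By its *number of terms* we mean the number of nonzero $f_r$. Pascal's rule gives

$$\Delta f(x):=f(x+1)-f(x)=\sum_{r\ge0}f_{r+1}\binom xr .$$

Thus $\Delta f$ has one term fewer than $f$ if $f(0)\ne0$, and equally many if $f(0)=0$.

**Theorem 2.1.** *Let $f$ be a real polynomial and let $0\le z_0<\dots<z_t$ be integers. If $f(z_0)>0$ and $(-1)^jf(z_j)\ge0$ for $j=1,\dots,t$, then $f$ has at least $t+1$ terms.*

**Proof.** We use induction on the degree. The case $t=0$ is trivial, and it is the only possible case for a constant $f$. Let $t\ge1$. For $j=1,\dots,t$,

$$\sum_{w=z_{j-1}}^{z_j-1}(-1)^j\Delta f(w)=(-1)^jf(z_j)+(-1)^{j-1}f(z_{j-1})\ge0 ,$$

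strictly for $j=1$. So there are integers $w_j\in[z_{j-1},z_j)$ with $(-1)^j\Delta f(w_j)\ge0$, strictly for $j=1$.

If $f(0)\ne0$, apply the induction hypothesis to $-\Delta f$ at $w_1,\dots,w_t$. Then $\Delta f$ has at least $t$ terms, and $f$ has one more.

If $f(0)=0$, then $f(0)<f(z_0)$, so $\Delta f(w_0)>0$ for some integer $w_0\in[0,z_0)$. Apply the induction hypothesis to $\Delta f$ at $w_0,\dots,w_t$. Then $\Delta f$ has at least $t+1$ terms, and so does $f$. ∎

Let $a_0,\dots,a_n$ be the columns of $(a_{ji})$. A *basis* is a nonsingular matrix $B$ formed by $m+1$ of them, and $I_B$ is the set of their subscripts. The *reduced costs*

$$d_p=c_p-c_B^TB^{-1}a_p,\qquad p=0,\dots,n,$$

vanish for $p\in I_B$. The basis is *dual feasible* in the min (max) problem if all $d_p\ge0$ (all $d_p\le0$). It is *dual degenerate* if $d_p=0$ for some $p\notin I_B$.

**Theorem 2.2** (Prékopa, Subasi and Subasi [11]). *Let $1\le m<n$, $0=k_0<\dots<k_m\le n$ and $0\le\mu\le n+1$. A basis $B$ of (1.1) is dual feasible if and only if $I_B$ has a form listed below, where $i,i+1,\dots,j,j+1$ stands for zero or more disjoint pairs of consecutive subscripts.*

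| | $m+1$ even | $m+1$ odd |
|---|---|---|
| min problem | $\{0,i,i+1,\dots,j,j+1,n\}$ | $\{0,i,i+1,\dots,j,j+1\}$ |
| max problem | $\{0,1,i,i+1,\dots,j,j+1\}$ or $I_B\subseteq\{1,\dots,n\}$ | $\{0,1,i,i+1,\dots,j,j+1,n\}$ or $I_B\subseteq\{1,\dots,n\}$ |

*Every basis with $0\in I_B$ is dual nondegenerate. A basis with $I_B\subseteq\{1,\dots,n\}$ is dual degenerate exactly when the inclusion is proper, that is, when $n>m+1$.*

**Proof.** Put $u^T=(u_0,\dots,u_m)=(1,0,\dots,0)-c_B^TB^{-1}$. Since $c_p=a_{0p}-\delta_p$, we have

$$d_p=u^Ta_p-\delta_p . \tag{2.1}$$

**Case 1.** Let $0\notin I_B$. Then (2.1) gives $u^TB=0$, so $u=0$. Hence $d_0=-1$ and $d_1=\dots=d_n=0$, which proves all assertions about such bases.

**Case 2.** Let $0\in I_B$. Put $K=I_B\setminus\{0\}$, and let $h(p)$ be the number of elements of $K$ smaller than $p$. We show that

$$(-1)^{h(p)}d_p>0\qquad\text{for every }p\notin I_B . \tag{2.2}$$

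Define

$$f(x)=\sum_{j=0}^m u_j\left[\binom{x}{k_j+1}-\binom{\mu}{k_j+1}\right],\qquad
(x_p,\varepsilon_p)=\begin{cases}(p,\,-1)&\text{if }p<\mu,\\ (p+1,\,1)&\text{if }p\ge\mu .\end{cases}$$

Thus $x_0<\dots<x_n$ are the numbers $0,\dots,n+1$ with $\mu$ left out. Since $\Delta f(s)=\sum_ju_j\binom s{k_j}$ and $f(\mu)=0$, telescoping gives

$$u^Ta_p=\sum_{s\in J_p}\Delta f(s)=\varepsilon_pf(x_p). \tag{2.3}$$

By (2.1) and (2.3), $\varepsilon_0f(x_0)=1$, and $f$ vanishes at the $m+1$ points $\mu$ and $x_i$, $i\in K$. Let $Z$ consist of those of these points that exceed $x_0$. Then $f$ has at most $|Z|+1$ terms. Indeed, either $\mu\ge1$ and $|Z|=m+1$, or $\mu=0$, $|Z|=m$ and $f$ has no constant term.

Fix $p\notin I_B$. List $Z\cup\{x_0,x_p\}$ as $z_0<\dots<z_{|Z|+1}$, so that $x_0=z_0$ and $x_p=z_q$ for some $q\ge1$. If $(-1)^q\varepsilon_0f(x_p)\ge0$, then Theorem 2.1 would give $\varepsilon_0f$ at least $|Z|+2$ terms, which is impossible. As $f(x_p)=\varepsilon_pd_p$, we conclude that

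$$(-1)^{q-1}\varepsilon_0\varepsilon_p\,d_p>0 .$$

The $q-1$ points of $Z$ between $x_0$ and $x_p$ are $h(p)$ of the points $x_i$, together with $\mu$ exactly when $\varepsilon_0\varepsilon_p=-1$. This proves (2.2), and with it dual nondegeneracy.

It remains to read off the table. By (2.2), $B$ is dual feasible in the min problem if and only if $h(p)$ is even for every nonbasic $p$. Split $K$ into maximal runs of consecutive integers. Each run not containing $n$ is followed by a nonbasic subscript, so the condition says that all such runs have even length. Equivalently, $K$ is a disjoint union of consecutive pairs and possibly the singleton $\{n\}$.

In the max problem the condition is that $h(p)$ is odd for every nonbasic $p$. Since $h(1)=0$, this holds if and only if $1\in K$ and $K\setminus\{1\}$ has the form just described. In both problems $|K|=m$ decides whether the singleton is present. ∎

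**Remark 1.** In [11] the bases avoiding $0$ are called dual degenerate without the condition $n>m+1$. The condition is needed. For $n=2$, $m=k_1=1$, $\mu=3$, the columns $a_1=(2,3)^T$ and $a_2=(1,2)^T$ form a basis whose only nonbasic reduced cost is $d_0=-1$.

**Remark 2.** As in [11], the theorem concerns bases, so the chosen columns must be independent. For $k_j=j$ this is automatic. Indeed, if a vector $u$ is orthogonal to $m+1$ columns, then by (2.3) the associated polynomial $f$ has $m+2$ zeros. Its degree is at most $m+1$, so $u=0$.

**Remark 3.** For $\mu=0$ the objective of (1.1), which is the one written in [11, (1.6)], equals $1-v_0$ rather than $1-p_0$. Theorem 2.2 covers that problem as written. To obtain $1-p_0$ one must take $c_p=p$, and then $d_p=f(p+1)-1$ for every $p$. The polynomial $1-f$ has at most $m+2$ terms, equals $1$ at $0$, and vanishes at the $m+1$ points $i+1$, $i\in I_B$. Theorem 2.1, applied as above, settles this variant too: a nonbasic $d_p$ is positive if an odd number of elements of $I_B$ precede $p$, and negative otherwise.

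## 3. Closed form bounds based on $S_1,\dots,S_m$

Suppose that $\nu$ is unimodal with mode $M$. Let $k_j=j$, let $\mu\in\{M,M+1\}$ with $\mu\ge1$, and let $0\in I_B$. The polynomial $f$ of Section 2 has degree at most $m+1$, has $m+1$ known zeros, and satisfies $f(0)=-1$. Hence $f=-Q$, where

$$Q(x)=\Bigl(1-\frac x\mu\Bigr)\prod_{i\in K}\Bigl(1-\frac x{x_i}\Bigr).$$

It follows that $u_j=-\Delta^{j+1}Q(0)$, so the objective value of $B$ is

$$1+\sum_{j=0}^m\Delta^{j+1}Q(0)\,S_j . \tag{3.1}$$

By weak duality, (3.1) is a lower (upper) bound for $P(\nu\ge1)$ whenever $I_B$ appears in the min (max) row of the table.

For instance, take $m=3$, $2\le M\le n-1$, $\mu=M+1$ and $I_B=\{0,1,M,M+1\}$. The zeros of $Q$ are $1,M,M+1,M+2$, and we recover formula (4.5) of [11]:

$$P(\nu\ge1)\le\frac{6M^2S_1-6(3M-2)S_2+24S_3}{M(M+1)(M+2)} .$$

## 4. Numerical example

Let $n=5$, $M=2$, $\mu=3$, $m=2$, $(k_1,k_2)=(1,3)$ and $I_B=\{0,2,3\}$. Then $(x_0,\dots,x_5)=(0,1,2,4,5,6)$ and $Z=\{2,3,4\}$. The conditions $f(0)=-1$ and $f(2)=f(3)=f(4)=0$ give

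$$f(x)=-1+\frac23\binom x1-\frac13\binom x2+\frac13\binom x4 .$$

The nonbasic reduced costs are

$$d_1=-f(1)=\tfrac13,\qquad d_4=f(5)=\tfrac23,\qquad d_5=f(6)=3 .$$

They are positive, as (2.2) requires, since $h(1)=0$ and $h(4)=h(5)=2$. Thus, for five events whose number of occurrences is unimodal with mode $2$,

$$P(\nu\ge1)\ge\frac{1+S_1-S_3}{3}.$$

## References

[1] E. Boros, A. Prékopa, Closed form two-sided bounds for probabilities that at least $r$ and exactly $r$ out of $n$ events occur. *Math. Oper. Res.*, 14: 317–347 (1989).

[2] G. Cohen, B. Haeupler, L.J. Schulman, Explicit binary tree codes with polylogarithmic size alphabet. *Proc. 50th ACM Symposium on Theory of Computing*, 535–544 (2018).

[3] D. Gale, Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.*, 7: 225–232 (1963).

[4] I. Gessel, G. Viennot, Binomial determinants, paths, and hook length formulae. *Advances in Mathematics*, 58: 300–321 (1985).

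[5] D.V. Gorbachev, V.I. Ivanov, S.Yu. Tikhonov, Chebyshev systems and Sturm oscillation theory for discrete polynomials. arXiv:2501.02358 (2025).

[6] P. Hartman, Difference equations: disconjugacy, principal solutions, Green's functions, complete monotonicity. *Trans. Amer. Math. Soc.*, 246: 1–30 (1978).

[7] S. Kersey, Invertibility of submatrices of the Pascal matrix and Birkhoff interpolation. *Journal of Mathematical Sciences: Advances and Applications*, 41: 45–56 (2016).

[8] L. Li, Discrete unique continuation on a simplex. arXiv:2608.02707 (2026).

[9] A. Prékopa, Boole-Bonferroni inequalities and linear programming. *Operations Research*, 36: 145–162 (1988).

[10] A. Prékopa, The discrete moment problem and linear programming. *Discrete Applied Mathematics*, 27: 235–254 (1990).

[11] A. Prékopa, M. Subasi, E. Subasi, Sharp bounds for the probability of the union of events under unimodality condition. *European Journal of Pure and Applied Mathematics*, 1: 60–81 (2008).

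[12] M.M. Subasi, *New results in probability bounding, a convexity statement and unimodality of multivariate discrete distributions*. Doctoral dissertation, Rutgers University, doi:10.7282/T3ZP46GZ.
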